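# Deterministically Approximating the Total Variation Distance between Decomposable Models on Unrelated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The total variation distance measures how well one sample can tell two distributions apart. It is #P-hard to compute even for product distributions, and existing deterministic approximation schemes for graphical models rely on a structure shared by the two models. We give a deterministic fully polynomial-time approximation scheme, with relative error, for any two discrete decomposable models. The two graphs may be unrelated, their union may have unbounded treewidth, and the tables may contain zeros. The distance is first reduced to Euclidean distances between complex powers of the models. We then show how to approximate, deterministically, the Euclidean distance between any two tree networks on different trees. The method also covers the Hellinger distance, the Jensen–Shannon divergence, and the number of inputs on which two differently ordered decision diagrams disagree.

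## 1 Introduction

Graphical models fitted to two data sets will usually differ in their graphs as well as in their parameters. A natural way to compare them is the total variation (TV) distance,

$$d_{\rm TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|,$$

which is the largest amount by which the models disagree on the probability of an event.

Computing this distance is #P-hard for product distributions, and approximating it with relative error is NP-hard for general Bayesian networks (Bhattacharyya et al. 2023). Sampling gives additive estimates (Bhattacharyya et al. 2020). Randomized schemes with relative error exist for product distributions (Feng et al. 2023), for Bayesian networks on a common graph of small treewidth (Bhattacharyya et al. 2024), and for mixtures of products (Bhattacharyya et al. 2026).

Deterministic schemes are known for product distributions and for Markov chains in a common order (Feng, Liu, and Liu 2024). Fu (2026) treats mixtures with a fixed number of components and latent-tree Ising models with the same topology, and asks about broader models. Li and Yang (2026) treat spin systems on a common bounded-degree graph, under restrictions on their parameters. Feng and Fu (2025) list both deterministic algorithms and Bayesian networks among the open directions for approximating divergences.

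These results leave open whether small treewidth of each model separately is enough for a deterministic scheme. To our knowledge, none was known even for two Markov chains that visit the variables in different orders, and even with additive error. We settle this question.

**Theorem 1.** *There is a deterministic algorithm that takes two decomposable models $P,Q$ on the same variables, with arbitrary chordal graphs and non-negative rational clique tables, and $\varepsilon\in(0,1/2]$. It returns $D$ with*

$$(1-\varepsilon)\,d_{\rm TV}(P,Q)\le D\le(1+\varepsilon)\,d_{\rm TV}(P,Q)$$

*in time polynomial in the bit length of the input and in $1/\varepsilon$.*

Our starting point is the idea with which Lee et al. (2023) compute $\alpha\beta$-divergences: a power of a decomposable model factorizes over the same cliques as the model. This remains true for complex powers, and complex powers suffice to express the TV distance. Lee et al. evaluate their sums on a triangulation of the union of the two graphs, which can take exponential time. Our main technical contribution replaces that step. We pass messages along the tree of the first model and project each one onto a small space computed from the second. The resulting error is a small multiple of the *squared* distance between the powers, so relative accuracy survives when the models are exponentially close.

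All proofs are given in the appendix.

## 2 Background and Notation

There are $n$ variables with finite domains $\mathcal X_i$. For $A\subseteq[n]$, let $\mathcal X_A=\prod_{i\in A}\mathcal X_i$, and let $\mathcal X=\mathcal X_{[n]}$. Functions $u:\mathcal X\to\mathbb C$ have the inner product $\langle u,v\rangle=\sum_x\overline{u(x)}v(x)$ and norm $\|u\|$.

The *matrix of $u$ at $A$* has rows indexed by $\mathcal X_A$, columns indexed by $\mathcal X_{[n]\setminus A}$, and the values of $u$ as entries. For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $*$ is the conjugate transpose. An FPTAS is a deterministic algorithm with the accuracy and running time stated in Theorem 1. We may assume that $1/\varepsilon$ is an integer.

### 2.1 Decomposable Models (DMs)

A DM is a distribution

$$P(x)=\prod_{\mathcal C}\psi_{\mathcal C}(x_{\mathcal C}),$$

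where $\mathcal C$ ranges over the maximal cliques of a chordal graph and each $\psi_{\mathcal C}$ is an explicitly listed non-negative table. There are at most $n$ such cliques. They can be arranged in a *junction tree*, in which the cliques containing any given variable form a connected subtree.

A Markov network of bounded treewidth can be put in this form in polynomial time. So can a Bayesian network whose moral graph has bounded treewidth.

For $\operatorname{Re}z>0$, put $p^z=e^{z\ln p}$ when $p>0$, and $0^z=0$. The property that we take from Lee et al. is

$$P(x)^z=\prod_{\mathcal C}\psi_{\mathcal C}(x_{\mathcal C})^z. \tag{1}$$

### 2.2 Tree Networks (TNs)

It is convenient to work in the following format, also known as the hierarchical Tucker format (Hackbusch and Kühn 2009).

**Definition 1 (tree network).** A TN of width $r$ has a rooted binary tree in which each variable labels exactly one leaf and each leaf has at most one label. A node $a$, with set $A$ of variables below it, carries at most $r$ functions $u_{a,s}:\mathcal X_A\to\mathbb C$. At a leaf these are given by tables. At a node with children $a',a''$ they are given by a table $T_a$ through

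$$u_{a,s}=\sum_{s',s''}T_a[s,s',s'']\;u_{a',s'}\otimes u_{a'',s''}. \tag{2}$$

The root carries a single function $u$. The TN is *rational* if all table entries have rational real and imaginary parts.

**Definition 2 (replica sum).** A replica sum of $v$ is an expression

$$\sum_{x^1,\dots,x^k\in\mathcal X}\ \prod_{i=1}^n g_i(x_i^1,\dots,x_i^k)\prod_{l=1}^k v_l(x^l),$$

where $k\le6$, each $v_l$ is $v$ or $\bar v$, and the $g_i$ are rational tables.

The tables $g_i$ can fix a variable in one copy of $v$, or force it to agree in two copies. The following facts are standard.

**Theorem 2.**

1. *If $u$ is a TN of width $r$ and $A$ is the variable set of one of its nodes, then the matrix of $u$ at $A$ has rank at most $r$.*
2. *A product of complex tables over the maximal cliques of a chordal graph, each with at most $r$ entries, can be converted in polynomial time to a TN of width $r$ with $O(n)$ nodes.*
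3. *Replica sums of a rational TN can be computed exactly in polynomial time.*

## 3 TV Distance between DMs

We will express the TV distance through a complex version of the Hellinger distance.

**Definition 3 (functional $H$).** For $t\ge0$, let

$$H(t)=\big\|P^{1/2+\mathrm it}-Q^{1/2+\mathrm it}\big\|^2 .$$

Let $\mu$ be the probability measure on $[0,\infty)$ with density $4/(\pi(1+4t^2))$. The characteristic function of the Cauchy distribution gives $\int\cos(tL)\,d\mu(t)=e^{-|L|/2}$. For $p,q>0$ and $L=\ln(p/q)$,

$$
\begin{aligned}
|p^{1/2+\mathrm it}-q^{1/2+\mathrm it}|^2&=p+q-2\sqrt{pq}\,\cos(tL),\\
|p-q|&=p+q-2\sqrt{pq}\,e^{-|L|/2}.
\end{aligned}\tag{3}
$$

Hence $2d_{\rm TV}(P,Q)=\int H(t)\,d\mu(t)$. Representations of this kind are known from the study of homogeneous kernels and embeddings of divergences (Fuglede 2005; Vedaldi and Zisserman 2012; Abdullah et al. 2016).

When $P$ and $Q$ are very close, exponentially large values of $t$ contribute to the integral. A geometric grid covers them with few points.

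**Theorem 3.** *Let $M$ be a positive integer and $\varepsilon\in(0,1/2]$. There are rational points $t_0,\dots,t_J\ge0$ and non-negative weights $w_j$ summing to one, with $J=O(\varepsilon^{-1}\log^2(M/\varepsilon))$, such that*

$$\Big|\sum_jw_j\,|p^{1/2+\mathrm it_j}-q^{1/2+\mathrm it_j}|^2-|p-q|\Big|\le\varepsilon|p-q|$$

*for all $p,q\in\{0,1/M,\dots,1\}$. The points, and the weights to $b$ bits, can be computed in time polynomial in $\log M$, $1/\varepsilon$ and $b$.*

Since the weights are non-negative, it is enough to approximate each $H(t_j)$ with relative error. By Equation 1 and Theorem 2, each $H(t_j)$ is a squared Euclidean distance between two TNs.

**Remark 1.** Running the junction tree algorithm on the union of the graphs does not suffice. Place the variables on a square grid. Let $P$ be a chain that snakes along the rows, and let $Q$ be a chain that snakes along the columns. Each has treewidth one, while their union has treewidth $\sqrt n$.

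## 4 Computing the Euclidean Distance between TNs

**Theorem 4.** *There is an FPTAS for $\|u-v\|^2$, where $u$ and $v$ are rational TNs on the same variables and on arbitrary trees.*

The quantities $\|u\|^2$ and $\|v\|^2$ are replica sums. The task is therefore to find $\langle u,v\rangle$ with an error that is small compared with $\|u-v\|^2$.

At a node of the tree of $u$, the matrix of $u$ has low rank, whereas the matrix of $v$ may have exponential rank. However, a matrix of low rank has little correlation with a matrix whose singular values are all small. We therefore only need to capture the large singular values of $v$. This principle underlies weak regularity (Frieze and Kannan 1999) and agnostic learning of matrix product states (Bakshi et al. 2025). Here it must be carried out deterministically, on exponentially large matrices, and at the unknown scale $\|u-v\|$.

### 4.1 Column Selection

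Let $V$ be the matrix of $v$ at an arbitrary set $A$. A column $V_y$ is stored by its index $y$. Given a list of columns, let $\Pi$ be the orthogonal projector onto their span, and call $R=(I-\Pi)V$ the *residual*. For a partial assignment $\pi$ of the variables outside $A$, define

$$m_2(\pi)=\sum_{y\text{ extends }\pi}\|R_y\|^2,\qquad m_4(\pi)=\sum_{y\text{ extends }\pi}\|R^*R_y\|^2 .$$

The procedure has parameters $\theta,\eta\in(0,1]$, both reciprocals of integers. It starts from the empty list and repeats these steps.

1. Stop if $m_2(\emptyset)\le\theta^2\eta^2$ or $m_4(\emptyset)\le\theta^4m_2(\emptyset)^2$.
2. Starting from $\pi=\emptyset$, assign the variables outside $A$ one at a time while maintaining
$$m_4(\pi)>\theta^4\,m_2(\emptyset)\,m_2(\pi). \tag{4}$$
3. Add the resulting column to the list.

This is a form of adaptive column sampling (Deshpande et al. 2006), derandomized by conditional expectations as in Deshpande and Rademacher (2010). It can be run on the implicit matrix $V$ because every quantity it needs reduces to replica sums, however $A$ is scattered over the tree of $v$.

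**Theorem 5.** *For a rational TN $v$, column selection runs in time polynomial in the size of $v$, $1/\theta$ and $\log(1/\eta)$. It returns at most $1+\theta^{-4}\ln(1+\|v\|^2/(\theta\eta)^2)$ linearly independent columns. Their residual satisfies*

$$\|R\|\le\theta\eta\qquad\text{or}\qquad\|R\|_{\rm op}\le\theta\|R\|.$$

### 4.2 Projection Sweep

List the nodes of the tree of $u$ as $a_1,\dots,a_N$, with children before parents, and let $A_j$ be the variable set of $a_j$. Run column selection on the matrix of $v$ at each $A_j$. Let $\Pi_j$ be the resulting projector, extended by the identity on the variables outside $A_j$. Define

$$u^{(0)}=u,\qquad u^{(j)}=\Pi_ju^{(j-1)}.$$

Nested projections are also used in the hierarchical singular value decomposition (Grasedyck 2010). Here the tree comes from $u$ and the projectors come from $v$.

**Theorem 6.** *Let $u,v$ be rational TNs, where $u$ has width $r$ and $N$ nodes, and let $\theta\le1/(2\sqrt r)$. Then*

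$$\big|\langle u^{(N)},v\rangle-\langle u,v\rangle\big|\le6\sqrt r\,N^2\,\theta\,\max(\|u-v\|,\eta)^2 .$$

*Moreover, $\langle u^{(N)},v\rangle$ can be computed exactly in time polynomial in the sizes of $u$ and $v$, $1/\theta$ and $\log(1/\eta)$.*

## 5 Computational Complexity

Suppose that the two DMs have total bit length $\ell$ and that their largest table has $r$ entries. The algorithm of Theorem 1 proceeds as follows.

1. Construct the $O(\varepsilon^{-1}(\ell+\log(1/\varepsilon))^2)$ points $t_j$ of Theorem 3.
2. For each point, raise every table entry to the power $1/2+\mathrm it_j$ and round it.
3. For each point, estimate $H(t_j)$ by $O(n)$ column selections and one sweep, with $1/\theta=O(rn^2/\varepsilon)$.
4. Return half the weighted sum of the estimates, or zero if that sum is below an explicit threshold.

With domains of size at most $d$ and individual treewidths at most $\omega$, we have $r\le d^{\omega+1}$. The running time is thus polynomial in $n$, $d^{\omega+1}$, $1/\varepsilon$ and the bit length of the entries. The degree of the polynomial is an absolute constant, which we have not tried to optimize.

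## 6 Case Study in Other Divergences and Decision Diagrams

The method extends to other distances and representations. Call a TN *deterministic* if its entries are non-negative and, at each assignment, every sum in Equation 2 has at most one non-zero term. Such circuits can be raised to a power entry by entry (Vergari et al. 2021).

An *ordered binary decision diagram* (OBDD) of width $w$ reads $n$ bits once each, in a fixed order, and has at most $w$ states at each step.

**Theorem 7.** *With no relation assumed between the two graphs, trees or orders, each of the following has an FPTAS:*

1. *the squared Hellinger distance, the Jensen–Shannon divergence and the triangular discrimination between two DMs;*
2. *these three quantities and the TV distance between two distributions given by deterministic rational TNs;*
3. *the number of inputs on which two OBDDs disagree.*

Exact equivalence across different orders or trees was already known to be decidable in polynomial time (Fortune, Hopcroft, and Schmidt 1978; Gurjar et al. 2017; Micun and Berkholz 2026). Theorems 4 and 7 also determine how far apart two inequivalent representations are.

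For OBDDs, the idea of sweeping along one order while compressing with respect to the others can be iterated. The compression step then becomes a form of kernel herding (Chen, Welling, and Smola 2010).

**Theorem 8.** *Given $k$ OBDDs of width $w$ in arbitrary orders, the fraction of inputs accepted by all of them can be computed deterministically, to additive error $\varepsilon\le1/2$, in time $(nw/\varepsilon)^{O(3^k)}$.*

Relative error is not possible here unless P = NP, since deciding whether two differently ordered OBDDs accept a common input is NP-complete (see Wegener 2000). For comparison, enumerating the seeds of the generator of Gurjar and Volk (2020) takes time $\exp(\tilde O(n^{1-1/2^{k-1}}))$ for fixed $k$ and polynomial width.

## 7 Conclusion

We have shown that the TV distance between two DMs has an FPTAS, whatever the relation between their graphs. Factorization of complex powers turns the problem into a Euclidean one, and the Euclidean problem can be solved without triangulating the union graph.

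The polynomials in our bounds are large, and a practical version would need a more economical choice of columns. Hidden variables are a further limitation. Theorem 4 still applies to them, since a variable can be summed out at its leaf. Equation 1 does not, so Theorem 1 does not cover the TV distance between arbitrary marginals of DMs.

## A Proof of Theorem 2

**Part 1.** Expanding Equation 2 along the path from the root to $a$ gives $u=\sum_su_{a,s}\otimes h_s$, where each $h_s$ depends only on variables outside $A$. The sum has at most $r$ terms.

**Part 2.** Root a junction tree and call its cliques *bags*. For each variable $i$, attach a leaf with label $i$ and bag $\{i\}$ to a clique containing $i$. Duplicate cliques, and add unlabelled leaves with empty bags, until every clique node has exactly two children. This produces $O(n)$ nodes. Give each table to one copy of its clique, and give the constant table 1 to the other copies.

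Index the functions at a node by the assignments $s$ to its bag. At the leaf labelled $i$ use $\mathbf 1[x_i=s]$, and at an unlabelled leaf use 1. Let $T_a[s,s',s'']$ be the entry at $s$ of the table of $a$ if $s'$ and $s''$ agree with $s$ on shared variables, and zero otherwise. At the root, sum over $s$.

The bags containing any given variable are connected. So exactly one family of bag assignments is consistent with a given $x$, and it contributes the required product.

**Part 3.** At a node $a$, store the at most $r^k$ numbers obtained by restricting the replica sum to the variables in $A$ and replacing each $v_l$ by $v_{a,s_l}$ or its conjugate. At a leaf, compute them directly. At an internal node, Equation 2 gives them from the numbers at the children in $O(r^{3k})$ operations. Each table entry occurs with bounded degree in these expressions, so all bit lengths are polynomial. ∎

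## B Proof of Theorem 3

Let $T=4M/\varepsilon$. Let $\gamma$ be the reciprocal of an integer, at most $\varepsilon/(4(2+\ln T))$ and within a constant factor of that bound. Put $t_j=(1+\gamma)^j-1$, and let $J$ be the first index with $t_J\ge T$. Define

$$w_j=\mu([t_j,t_{j+1}))\quad(j<J),\qquad w_J=\mu([t_J,\infty)).$$

Then $J=O(\gamma^{-1}\ln T)$. The weights are differences of values of $(2/\pi)\arctan(2t)$, so they can be computed as claimed.

If $p=q$ or $pq=0$, the weighted sum equals $|p-q|$. Otherwise let $L=\ln(p/q)$, and note that

$$|L|\ge\frac{|p-q|}{\max(p,q)}\ge\frac1M .$$

For $t\in[t_j,t_{j+1})$ we have $t-t_j\le\gamma(1+t)$, so $|\cos(tL)-\cos(t_jL)|\le\gamma(1+t)|L|$. Also,

$$\int_0^T(1+t)\,d\mu\le1+\frac{\ln(1+4T^2)}{2\pi}\le2+\ln T,\qquad\mu((T,\infty))\le\frac1{\pi T}.$$

Splitting the integral at $T$ therefore gives

$$\Big|\sum_jw_j\cos(t_jL)-e^{-|L|/2}\Big|\le\gamma|L|(2+\ln T)+\frac1T\le\frac{\varepsilon|L|}2 .$$

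By Equation 3, the error in the theorem is at most $\varepsilon\sqrt{pq}\,|L|$. Finally,

$$\sqrt{pq}\,|L|\le2\sqrt{pq}\,\sinh(|L|/2)=|p-q|. \qquad ∎$$

## C Proof of Theorem 5

**The residual.** We have $m_2(\emptyset)=\|R\|^2$ and $m_4(\emptyset)=\|R^*R\|^2\ge\|R\|_{\rm op}^4$. The stopping rule therefore implies the stated alternative.

**Progress.** If the procedure does not stop, Inequality 4 holds for $\pi=\emptyset$. Both of its sides are additive over the values of the next variable, so some value preserves it. Step 2 thus ends at a column $y$ with

$$\|R^*R_y\|^2>\theta^4\|R\|^2\|R_y\|^2 .$$

In particular $R_y\ne0$, so $V_y$ is independent of the earlier columns.

Adding $V_y$ enlarges their span by the unit vector $e=R_y/\|R_y\|$, which is orthogonal to that span. The new residual is $R-ee^*R$, and its squared norm is

$$\|R\|^2-\|R^*e\|^2<(1-\theta^4)\|R\|^2 .$$

An $m$-th column can therefore be added only if $\exp(-(m-1)\theta^4)\|v\|^2>\theta^2\eta^2$. This gives the bound on the number of columns. The bound is polynomial, since $\ln(1+\|v\|)$ is polynomial in the size of $v$.

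**Implementation.** Let $C$ be the matrix of selected columns and let $G=(C^*C)^{-1}$, so that $\Pi=CGC^*$. Put

$$K_\pi=\sum_{y\text{ extends }\pi}V_yV_y^*,\qquad K=K_\emptyset .$$

Then

$$
\begin{aligned}
m_2(\pi)&=\operatorname{tr}K_\pi-\operatorname{tr}(G\,C^*K_\pi C),\\
m_4(\pi)&=\operatorname{tr}\big((I-\Pi)K(I-\Pi)K_\pi\big)\\
&=\operatorname{tr}(KK_\pi)-2\operatorname{Re}\operatorname{tr}(G\,C^*KK_\pi C)+\operatorname{tr}(G\,C^*KC\,G\,C^*K_\pi C).
\end{aligned}
$$

The ingredients of these formulas are replica sums:

- $\operatorname{tr}K_\pi$ and the entries of $C^*C$ use two copies of $v$;
- $\operatorname{tr}(KK_\pi)$ and the entries of $C^*K_\pi C$ use four copies;
- the entries of $C^*KK_\pi C$ use six copies.

For example, the entry of the last matrix at selected columns $y_1,y_2$ is

$$\sum_{x,x'\in\mathcal X_A}\ \sum_y\ \sum_{y'\text{ extends }\pi}\overline{v(x,y_1)}\,v(x,y)\,\overline{v(x',y)}\sum_{x''\in\mathcal X_A}v(x',y')\,\overline{v(x'',y')}\,v(x'',y_2).$$

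Every constraint in this sum fixes a variable or equates copies of the same variable, as Definition 2 permits.

By Theorem 2, all these numbers are computable in polynomial time and have polynomial bit length. What remains is exact linear algebra on matrices of polynomial size. We recompute $G$ from $C^*C$ in each round, so bit lengths do not accumulate between rounds. ∎

## D Proof of Theorem 6

Write $\delta=\max(\|u-v\|,\eta)$. Let $R_j$ be the matrix of $(I-\Pi_j)v$ at $A_j$.

**The residuals are small.** We claim that

$$\|R_j\|\le2\delta,\qquad\|R_j\|_{\rm op}\le2\theta\delta. \tag{5}$$

This is immediate if $\|R_j\|\le\theta\eta$. Otherwise, Theorem 5 gives $\|R_j\|_{\rm op}\le\theta\|R_j\|$. The matrix of $(I-\Pi_j)u$ at $A_j$ has rank at most $r$ and lies within distance $\delta$ of $R_j$. By the Eckart–Young theorem, the squares of the singular values of $R_j$ after the first $r$ sum to at most $\delta^2$. Hence

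$$\|R_j\|^2\le\delta^2+r\|R_j\|_{\rm op}^2\le\delta^2+\tfrac14\|R_j\|^2,$$

which proves Equation 5.

**The iterates stay close to $v$.** We have

$$u^{(j)}-v=\Pi_j(u^{(j-1)}-v)-(I-\Pi_j)v .$$

Induction gives $\|u^{(j)}-v\|\le(2j+1)\delta$. Let $E_j$ be the matrix at $A_j$ of $u^{(j-1)}-u^{(j)}=(I-\Pi_j)u^{(j-1)}$. Then

$$\|E_j\|\le\|u^{(j-1)}-v\|+\|R_j\|\le(2j+1)\delta .$$

**Each discarded part has low rank.** If $i<j$, then $a_i$ is not an ancestor of $a_j$. So $A_i$ is either contained in $A_j$ or disjoint from it. Applying $\Pi_i$ multiplies the matrix at $A_j$ on the left in the first case and on the right in the second. Neither operation increases its rank, and nor does applying $I-\Pi_j$. By Theorem 2, $E_j$ has rank at most $r$, so its nuclear norm is at most $\sqrt r\,\|E_j\|$.

**The error.** Since $I-\Pi_j$ is an orthogonal projector,

$$\langle u^{(j-1)}-u^{(j)},v\rangle=\operatorname{tr}(E_j^*R_j).$$

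Duality of the nuclear and operator norms gives

$$|\operatorname{tr}(E_j^*R_j)|\le\sqrt r\,\|E_j\|\,\|R_j\|_{\rm op}\le2\sqrt r\,(2j+1)\,\theta\delta^2 .$$

Summing over $j$, and using $\sum_{j=1}^N(2j+1)\le3N^2$, proves the error bound.

**Implementation.** Let $C_a$ be the matrix of columns selected at node $a$, and let $G_a=(C_a^*C_a)^{-1}$. Projectors on disjoint sets of variables commute. Thus $u^{(N)}$ is obtained by evaluating Equation 2 from the leaves upward and projecting the functions at each node as they are formed.

Store the projected function with index $s$ as $C_ac_{a,s}$, keeping only the coefficient vector $c_{a,s}$. An empty list of columns represents the zero function. At a leaf, $c_{a,s}=G_aC_a^*u_{a,s}$. At an internal node,

$$c_{a,s}=G_a\,\big[C_a^*(C_{a'}\otimes C_{a''})\big]\sum_{s',s''}T_a[s,s',s'']\;c_{a',s'}\otimes c_{a'',s''}. \tag{6}$$

An entry of the bracketed matrix has the form

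$$\sum_{x_{A'},\,x_{A''}}\overline{v(x_{A'},x_{A''},y)}\;v(x_{A'},y')\;v(x_{A''},y''),$$

where $y,y',y''$ are fixed assignments outside $A,A',A''$ respectively. This is a replica sum with three copies. The entries of $C_a^*u_{a,s}$ at a leaf are replica sums with one copy. At the root, the only possible column is $v$ itself, so $\langle u^{(N)},v\rangle$ is obtained from its coefficient and $\|v\|^2$.

The matrices and tables in Equation 6, and the leaf vectors, have polynomial dimensions and bit lengths. Every $c_{a,s}$ is multilinear in those belonging to the subtree of $a$. The product of all their denominators is therefore a common denominator, and all numbers in the sweep have polynomial bit length. ∎

## E Proof of Theorem 4

Assume $\varepsilon\le1/3$. Let $M$ be the product of the denominators of all real and imaginary parts in the two TNs. A TN is multilinear in its tables, so $M(u(x)-v(x))$ is a Gaussian integer for every $x$. Hence either $u=v$ or $\|u-v\|\ge1/M$.

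Apply Theorem 6 with $\eta=1/M$ and $\theta=\varepsilon/(12rN^2)$, and compute

$$Y=\|u\|^2+\|v\|^2-2\operatorname{Re}\langle u^{(N)},v\rangle .$$

Then

$$\big|Y-\|u-v\|^2\big|\le\varepsilon\max(\|u-v\|,\eta)^2 .$$

If $u=v$, then $Y\le\eta^2/3$. Otherwise $Y\ge2\eta^2/3$, and $Y$ has relative error at most $\varepsilon$. Return zero if $Y<\eta^2/2$, and return $Y$ otherwise. ∎

## F Proof of Theorem 1

Let $M$ be the product of all denominators in the two DMs. Every value of $P$ and $Q$ lies in $\{0,1/M,\dots,1\}$. So $\Delta=2d_{\rm TV}(P,Q)$ is either zero or at least $1/M$.

Put $\varepsilon'=\varepsilon/4$ and $\xi=\varepsilon'/(56M)$. Apply Theorem 3 with accuracy $\varepsilon'$ and sum over $x$. The number $S=\sum_jw_jH(t_j)$ then satisfies

$$|S-\Delta|\le\varepsilon'\Delta .$$

For each $j$, raise all clique entries to the power $z_j=1/2+\mathrm it_j$. Round them so that the products $u_j,v_j$ of the rounded tables satisfy

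$$\|u_j-P^{z_j}\|\le\xi,\qquad\|v_j-Q^{z_j}\|\le\xi .$$

By Equation 1, polynomially many bits suffice. Indeed, for input length $\ell$, each product has at most $n$ factors of modulus at most $2^\ell$, and $|\mathcal X|\le2^\ell$. The rounded entries are computable in polynomial time because $t_j$ has polynomial bit length.

Convert $u_j$ and $v_j$ to TNs by Theorem 2. Let $Y_j$ be the estimate of $\|u_j-v_j\|^2$ given by Theorem 4 with accuracy $\varepsilon'$. Since $P^{z_j}$ and $Q^{z_j}$ are unit vectors, $H(t_j)\le4$ and

$$\big|\|u_j-v_j\|^2-H(t_j)\big|\le12\xi .$$

Consequently $|Y_j-H(t_j)|\le\varepsilon'H(t_j)+24\xi$ and $0\le Y_j\le32$.

Choose rational weights $\hat w_j$ with $\sum_j|\hat w_j-w_j|\le\xi$, and let $\hat S=\sum_j\hat w_jY_j$. Then $|\hat S-S|\le\varepsilon'S+56\xi$, so

$$|\hat S-\Delta|\le3\varepsilon'\Delta+\varepsilon'/M .$$

If $\Delta=0$, then $\hat S\le1/(8M)$. Otherwise $|\hat S-\Delta|\le\varepsilon\Delta$ and $\hat S\ge1/(2M)$. Return zero if $\hat S<1/(4M)$, and return $\hat S/2$ otherwise. The algorithm makes polynomially many calls to Theorem 4, each on an input of polynomial length. ∎

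## G Proof of Theorem 7

**Part 1.** The squared Hellinger distance is $H(0)/2$. For the other two quantities we use the known identities (Vedaldi and Zisserman 2012; Abdullah et al. 2016)

$$\mathrm{JS}(P,Q)=\int_0^\infty\frac{\operatorname{sech}(\pi t)}{1+4t^2}\,H(t)\,dt,\qquad\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)}=2\int_0^\infty\operatorname{sech}(\pi t)\,H(t)\,dt .$$

Here $\mathrm{JS}$ is the average Kullback–Leibler divergence of $P$ and $Q$ from $(P+Q)/2$, with natural logarithms, and $0/0=0$.

For $p,q>0$, the corresponding summand of $H(t)$ is

$$(\sqrt p-\sqrt q)^2+2\sqrt{pq}\,(1-\cos tL).$$

Its derivative has modulus at most $2\sqrt{pq}\,L^2t$, while

$$(\sqrt p-\sqrt q)^2=4\sqrt{pq}\,\sinh^2(L/4)\ge\sqrt{pq}\,L^2/4 .$$

Summands with $pq=0$ are constant in $t$. Therefore

$$H(0)\le H(t)\le(1+4t^2)H(0),\qquad|H'(t)|\le8tH(0).$$

Both densities decay exponentially. Truncate each integral at $O(\log(1/\varepsilon))$, and replace $H$ by its value at the left endpoint on intervals of length $\varepsilon$. The error is $O(\varepsilon)H(0)$, and each integral is at least a constant times $H(0)$.

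The resulting weights are non-negative, and $H(0)\ge1/(4M^2)$ unless $P=Q$. Rounding and applying Theorem 4 as in Appendix F, with $\xi$ a small multiple of $\varepsilon/M^2$, gives relative error $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof.

**Part 2.** Raise every entry of a deterministic TN for $P$ to the power $z$. Each sum in Equation 2 has at most one non-zero term, so induction on the tree shows that the new TN computes $P^z$. The product of the denominators of the original entries is a common denominator for the values of $P$. Appendix F and Part 1 now apply, with these TNs in place of those obtained from Equation 1.

**Part 3.** An OBDD is a TN whose internal nodes correspond to prefixes of its order, with one indicator function for each state. For Boolean functions $f$ and $g$, the number of disagreements is $\|f-g\|^2$. Apply Theorem 4. ∎

## H Proof of Theorem 8

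We use induction on $k$. For $k=1$, dynamic programming gives the exact answer. For $k>1$, let the diagrams be $f_1,\dots,f_k$, put $g=f_2\cdots f_k$, and number the variables in the order of $f_1$.

For a prefix $x\in\{0,1\}^i$, let $s(x)$ be the state reached by $f_1$. Let $p(x)$ be the probability that all the diagrams accept a uniformly random completion of $x$. Equip functions of the suffix with the inner product of the uniform distribution, and define

$$\Phi(x)=e_{s(x)}\otimes g(x,\cdot),\qquad h_i=\sum_se_s\otimes\mathbf 1[f_1\text{ accepts the suffix from state }s],$$

where the $e_s$ are orthonormal. Then

$$\|\Phi(x)\|\le1,\qquad\|h_i\|\le\sqrt w,\qquad p(x)=\langle\Phi(x),h_i\rangle .$$

If $s(x)\ne s(x')$, then $\langle\Phi(x),\Phi(x')\rangle=0$. Otherwise this inner product is the joint acceptance probability of the $k-1$ functions $f_l(x,\cdot)f_l(x',\cdot)$ with $l\ge2$. Each of these is an OBDD of width at most $w^2$, so the induction hypothesis applies.

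Let $m=\lceil6wn^2/\varepsilon^2\rceil$. We maintain a multiset of $m$ prefixes, starting from $m$ copies of the empty prefix. At each step, extend every prefix in both ways. This gives a multiset $\mathcal S$ of size $2m$ with the same average of $p$. Let $\bar\Phi$ be the average of $\Phi$ over $\mathcal S$, and estimate all inner products $\langle\Phi(x),\Phi(x')\rangle$ on $\mathcal S$ to within $1/(8m)$.

Choose $y_1,\dots,y_m\in\mathcal S$ in turn, allowing repetitions. With $Z_j=\sum_{l\le j}(\Phi(y_l)-\bar\Phi)$, let $y_{j+1}$ minimize the estimate of

$$\langle Z_j,\Phi(y)-\bar\Phi\rangle .$$

The true values average to zero over $\mathcal S$. Each is a combination of inner products whose coefficients have total absolute value at most $4m$, so each estimate is within $1/2$ of its true value. The true value at $y_{j+1}$ is therefore at most 1, and

$$\|Z_{j+1}\|^2\le\|Z_j\|^2+2+4 .$$

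Replacing $\mathcal S$ by $y_1,\dots,y_m$ thus changes the average of $p$ by at most

$$\sqrt w\,\|Z_m\|/m\le\sqrt{6w/m}\le\varepsilon/n .$$

After $n$ steps the prefixes are complete inputs. Their average of $p$ can be evaluated directly, and it is within $\varepsilon$ of the answer.

The algorithm makes at most $4nm^2$ recursive calls. In each call the parameter $B=nw/\varepsilon$ is replaced by at most $8mnw^2\le56B^3$. Since $B\ge2$, the total time is $B^{O(3^k)}$. ∎
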